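\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}

\title{Completeness of moment kernels:\\ a short proof from one sum of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convolution between tensor fields respects rotations and reflections only if its kernel obeys a transformation law. The completeness theorem of Fang, Schlamowitz, Bennecke and Tward states that all solutions of this law are moment kernels, which are built from radial functions, coordinates and Kronecker deltas. The theorem contains the first fundamental theorem of invariant theory for the orthogonal group, whose standard proofs go through the Capelli identity or the representation theory of the general linear group. We give a short proof that needs only orthogonal projection and the product rule. Induction on rank reduces the problem to an invariant tensor $T$ of rank $r\geq1$ whose traces vanish. Rotations show that a certain sum of squares equals $r\|T\|^2$, and reflections show that it is at least $2r\|T\|^2$, so $T=0$. The proof covers every rank and dimension, includes the origin, and assumes no regularity of the kernel.
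\end{abstract}

\section{Introduction}

The orientation of an image is often an accident of how it was acquired, and a convolutional network can be made to respect this by restricting its kernels. One then wants a list of all admissible kernels. Such lists are usually derived with harmonic bases and irreducible representations \cite{weiler,lang}. Fang et al.\ \cite{fang} give a Cartesian list, the moment kernels, and their main theorem says that it is complete.

The difficulty in this theorem is classical. For a constant kernel evaluated at the origin, it says that every $O(d)$-invariant tensor is a linear combination of products of Kronecker deltas. This is the first fundamental theorem (FFT) for the orthogonal group \cite{weyl}, known in mechanics as the classification of isotropic tensors \cite{jeffreys,appleby}. Gregory et al.\ \cite[Corollary 1]{gregory} obtain the moment form for polynomial maps by quoting this classification. Fang et al.\ argue directly with coefficients, but their argument for general rank leaves a step unproved (see \S\ref{sec:moment}).

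The standard proofs of the FFT each rest on a substantial earlier result. Weyl \cite{weyl} uses the Capelli identity and an induction on dimension. The recent elementary account of Darondeau, Florence and Kolev \cite{dfk} uses Weyl's polarization theorem, which it derives from the structure of representations of the general linear group. Atiyah, Bott and Patodi \cite[Appendix 1]{abp} first show that an orthogonally invariant polynomial in a matrix $A$ is a polynomial in $A^\top A$, and then apply the FFT for the general linear group; see also \cite{gw,dlz}. Schrijver \cite{schrijver} combines that same FFT with Haar measure and the Stone--Weierstrass theorem.

Here, we prove completeness, and with it the FFT, without any of these results. The individual tools are familiar. Splitting off the traces of a tensor goes back to Weyl \cite[Theorem 5.6.A]{weyl}. Infinitesimal rotations and the parity constraint from reflections are standard devices (see, e.g., \cite[Chapter 2]{gilkey}), and we follow \cite{fang} both in using parity and in reducing to one axis. The operator we compute is a form of the usual expression for the Casimir operator in the Brauer algebra \cite{nazarov}. It is an affine function of the operator whose eigenvalues Bulgakova, Goncharov and Helpin \cite{bgh} find by representation theory in order to project onto traceless tensors. Our contribution is the observation that, on an invariant tensor, its quadratic form is a sum of squares whose diagonal terms alone finish the proof. We have not seen this argument elsewhere.

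\section{Moment kernels}

We fix notation in \S\ref{sec:laws} and state the theorem in \S\ref{sec:moment}. Appendix~\ref{app:proof} contains the full proof, which relies on no cited result.

\subsection{Transformation laws for tensors and kernels}
\label{sec:laws}

\paragraph{Definitions.}
A tensor of rank $r$ on $\R^n$ is an element $T\in(\R^n)^{\otimes r}$. Its components $T^J$ are indexed by lists $J=(j_1,\ldots,j_r)\in\{1,\ldots,n\}^r$, and we call the $r$ positions \emph{slots}. Tensors of rank 0 are real numbers. We use the inner product $\langle S,T\rangle=\sum_J S^JT^J$ and its norm. A matrix $R\in O(n)$ acts in every slot at once,
\[
R\cdot T=(R\otimes\cdots\otimes R)\,T,
\]
and this action preserves the inner product. A \emph{trace} of $T$ is obtained by setting the indices in two distinct slots equal and summing over their common value. We call $T$ \emph{traceless} if all its traces are zero. For $r=1$ this holds vacuously.

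\paragraph{Equivariant kernels.}
A kernel of rank $r$ is any function $k:\R^d\to(\R^d)^{\otimes r}$. As in \cite{fang}, it is \emph{equivariant} if
\begin{equation}
\label{eq:master}
k(Rx)=R\cdot k(x)\qquad\text{for all }R\in O(d)\text{ and }x\in\R^d .
\end{equation}
A convolution from rank-$p$ fields to rank-$q$ fields corresponds to $r=p+q$.

\subsection{Characterization of equivariant kernels}
\label{sec:moment}

A \emph{signature} $\sigma$ of rank $r$ is a set, possibly empty, of disjoint pairs from $\{1,\ldots,r\}$. Its \emph{moment tensor} $m_\sigma(x)$ has components
\[
m_\sigma^{i_1,\ldots,i_r}(x)=\prod_{\{a,b\}\in\sigma}\delta^{i_ai_b}\prod_{c\text{ unpaired}}x^{i_c},
\]
where empty products equal 1.

\begin{theorem}[Completeness, Theorem 2.1 of \cite{fang}; proved in Appendix~\ref{app:proof}]
\label{thm:main}
Let $d\geq2$ and $r\geq0$. A kernel $k$ of rank $r$ satisfies \eqref{eq:master} if and only if there are functions $f_\sigma:\R_{\geq0}\to\R$, one for each signature of rank $r$, such that
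\begin{equation}
\label{eq:form}
k(x)=\sum_\sigma f_\sigma(|x|)\,m_\sigma(x)\qquad\text{for all }x\in\R^d .
\end{equation}
\end{theorem}

\paragraph{Building blocks.}
The tensor $\delta=\sum_i e_i\otimes e_i$ satisfies $R\cdot\delta=\delta$, because $RR^\top=I$. Acting by $R$ on a moment tensor therefore leaves each delta alone and replaces each $x$ by $Rx$:
\begin{equation}
\label{eq:blocks}
R\cdot m_\sigma(x)=m_\sigma(Rx).
\end{equation}

\paragraph{The difficulty at higher rank.}
One must describe the tensors invariant under all orthogonal maps fixing $e_1$. The argument in \cite[Appendix B.3]{fang} checks that the block $U_L=\sum_{j\geq2}e_j^{\otimes L}$ is not invariant for even $L>2$ (when $d\geq3$), and concludes that only products of $e_1$ and $P=U_2$ are needed. However, a linear combination of non-invariant tensors can be invariant. For $d=3$, for example,
\[
U_4^{ijkl}P^{mn}+U_4^{ijmn}P^{kl}+U_4^{klmn}P^{ij}-2U_6^{ijklmn}=P^{ij}P^{kl}P^{mn}.
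\]
It remains to show that such cancellations never produce a new invariant. Lemma~\ref{lem:main} handles all linear combinations at once.

\section{Discussion}

\paragraph{Summary.}
The proof consists of one lemma and an induction on rank. In the lemma, the inequality $N^2\geq2N$ for even integers $N$ does the work that the Capelli identity or Schur--Weyl duality does in the standard proofs. We use no integration, eigenvalues, complexification or polynomial invariants, and we never need to distinguish ranks above the dimension from ranks below it.

\paragraph{Limitations.}
As in \cite{fang}, the theorem concerns spanning only. The moment tensors can be linearly dependent, and no uniqueness or smoothness of the $f_\sigma$ is asserted. Our argument uses positivity over the reals, though complex kernels can be treated through their real and imaginary parts. Reflections are essential, since the Levi-Civita tensor is nonzero, traceless and invariant under all rotations.

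\paragraph{Broader impact.}
Moment kernels were proposed to make equivariant networks accessible to readers without training in representation theory. Such readers can check the proof below with a first course in linear algebra and calculus.

\appendix

\section{Proof that moment kernels are complete}
\label{app:proof}

We prove Theorem~\ref{thm:main}, which says that \eqref{eq:master} and \eqref{eq:form} are equivalent. Given an equivariant kernel, we take its value at a point of one axis and subtract the projection onto the moment tensors. Induction shows that the remainder is traceless, and a lemma shows that it is then zero.

\subsection{Reduction to one axis}

Let $k$ satisfy \eqref{eq:master}. It suffices to find, for each $t\geq0$, numbers $f_\sigma(t)$ with
\begin{equation}
\label{eq:axis}
k(te_1)=\sum_\sigma f_\sigma(t)\,m_\sigma(te_1).
\end{equation}
Indeed, any $x$ equals $R(te_1)$ for $t=|x|$ and some $R\in O(d)$. Applying $R$ to \eqref{eq:axis} then gives \eqref{eq:form}, by \eqref{eq:master} and \eqref{eq:blocks}.

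Fix $t\geq0$, and put $x_0=te_1$ and $H=\{h\in O(d):hx_0=x_0\}$. By \eqref{eq:master} and \eqref{eq:blocks}, the tensors $k(x_0)$ and $m_\sigma(x_0)$ are $H$-invariant. Subtract from $k(x_0)$ its orthogonal projection onto the span of the $m_\sigma(x_0)$. The remainder is $H$-invariant and orthogonal to that span, so \eqref{eq:axis} follows once we prove:
\begin{equation}
\label{eq:claim}
\text{\emph{An $H$-invariant tensor orthogonal to every $m_\sigma(x_0)$ of its rank is zero.}}\tag{$*$}
\end{equation}

\subsection{A vanishing lemma for arbitrary rank}

\begin{lemma}
\label{lem:main}
Let $n,r\geq1$. If $T\in(\R^n)^{\otimes r}$ is $O(n)$-invariant and traceless, then $T=0$.
\end{lemma}

\begin{proof}
Let $E_{ij}=e_ie_j^\top$, let $E_{ij}^{(a)}$ apply this matrix in slot $a$ only, and put
\[
D_{ij}=\sum_{a=1}^rE_{ij}^{(a)}\qquad(1\leq i,j\leq n).
\]
The transpose of $D_{ij}$ is $D_{ji}$. No summation convention is used.

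\medskip\noindent\textbf{Rotations and traces determine a sum of squares.}
For $i\neq j$, the rotation by angle $\theta$ that turns $e_j$ toward $e_i$ has derivative $E_{ij}-E_{ji}$ at $\theta=0$. These rotations fix $T$, so the product rule gives
\[
D_{ij}T=D_{ji}T,
\]
which also holds trivially for $i=j$.

Next consider $\sum_{i,j}E_{ij}^{(a)}E_{ij}^{(b)}$. For $a=b$ this is the identity, since $\sum_{i,j}E_{ij}^2=\sum_iE_{ii}=I$. For $a\neq b$ it acts in slots $a,b$ as
\[
\sum_{i,j}E_{ij}\otimes E_{ij}=\Big(\sum_ie_i\otimes e_i\Big)\Big(\sum_je_j\otimes e_j\Big)^{\!\top}.
\]
The right-hand factor takes a trace, so this operator sends $T$ to zero. Summing over all $a$ and $b$ gives $\sum_{i,j}D_{ij}^2T=rT$. Hence
\begin{equation}
\label{eq:exact}
\sum_{i,j}\|D_{ij}T\|^2=\sum_{i,j}\langle D_{ji}T,D_{ij}T\rangle=\sum_{i,j}\langle T,D_{ij}^2T\rangle=r\|T\|^2 .
\end{equation}

\medskip\noindent\textbf{Reflections make it at least twice as large.}
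Let $N_i(J)$ count the occurrences of $i$ in the list $J$, so that $\sum_iN_i(J)=r$. The operator $D_{ii}$ multiplies the component $T^J$ by $N_i(J)$. The reflection that negates coordinate $i$ multiplies $T^J$ by $(-1)^{N_i(J)}$, and it fixes $T$. So whenever $T^J\neq0$, each $N_i(J)$ is even, and thus $N_i(J)^2\geq2N_i(J)$. Hence
\begin{equation}
\label{eq:lower}
\sum_{i,j}\|D_{ij}T\|^2\geq\sum_i\|D_{ii}T\|^2=\sum_J(T^J)^2\sum_iN_i(J)^2\geq2r\|T\|^2 .
\end{equation}
Since $r\geq1$, \eqref{eq:exact} and \eqref{eq:lower} force $T=0$.
\end{proof}

\subsection{Completing the proof, including the origin}

We prove \eqref{eq:claim} by induction on the rank $r$. For $r=0$ it holds because $m_\varnothing=1$. Let $r\geq1$, and let $T$ be an $H$-invariant tensor of rank $r$ orthogonal to every $m_\sigma(x_0)$.

\paragraph{All contractions vanish.}
Let $L$ be either the map from rank $r-1$ to rank $r$ that inserts $x_0$ in a chosen slot, or (if $r\geq2$) the map from rank $r-2$ to rank $r$ that inserts $\delta$ in two chosen slots. Its transpose $L^\top$ contracts the chosen slot with $x_0$, or takes the trace over the chosen slots.

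Since $H$ fixes $x_0$ and $\delta$, the map $L$ commutes with the action of $H$. So does $L^\top$, because $H$ is closed under transposition. Thus $L^\top T$ is $H$-invariant. Also, $L$ takes each moment tensor $m_\tau(x_0)$ of the lower rank to a moment tensor of rank $r$, so
\[
\langle L^\top T,m_\tau(x_0)\rangle=\langle T,Lm_\tau(x_0)\rangle=0 .
\]
By induction, $L^\top T=0$. Therefore $T$ is traceless, and its contraction with $x_0$ in any slot is zero.

\paragraph{The origin.}
If $t=0$, then $H=O(d)$, and Lemma~\ref{lem:main} with $n=d$ gives $T=0$.

\paragraph{Away from the origin.}
If $t>0$, the vanishing contractions with $x_0=te_1$ say that $T^J=0$ whenever $J$ contains the index 1. So $T$ is a traceless tensor on $\operatorname{span}(e_2,\ldots,e_d)\cong\R^{d-1}$, where $H$ acts as the full group $O(d-1)$. Lemma~\ref{lem:main} with $n=d-1\geq1$ gives $T=0$.

\medskip
This proves \eqref{eq:claim}, and hence that \eqref{eq:master} implies \eqref{eq:form}.

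\subsection{Sufficiency}

If $k$ has the form \eqref{eq:form}, then \eqref{eq:blocks} and $|Rx|=|x|$ give \eqref{eq:master}. Theorem~\ref{thm:main} follows. \qed

\end{document}
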